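# Hankel singular values and the size of Nyquist grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the total variation of phase and gain of a frequency response by its Hankel singular values, and use this to count the nodes in the sampled Nyquist test of Apkarian and Noll. Let the real loop transfer matrix $GK$ be continuous on the extended imaginary axis, let the Hankel singular values $\sigma_k$ of its stable and antistable parts be summable, and let the sensitivity be bounded by $r$ on the axis. Then the phase of $\det(I+GK)$ varies over the positive frequencies by at most $2\sum_k\arcsin\min\{1,r\sigma_k\}$, and the summand cannot be lowered at any point. This determines, up to an additive constant, the worst-case size of the phase-based Nyquist grid over stable and unstable loops with any number of channels.

A companion estimate says that the singular value curves of any real system with the same continuity and summability have combined variation at most $2\sum_k\sigma_k$. This strengthens the classical twice-the-sum bound for the peak gain. Both estimates follow from one theorem on all-pass systems.

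## Introduction

In this work we ask how many nodes the sampled Nyquist test of Apkarian and Noll [1] needs. Given a system $G$, a controller $K$, and $f=\det(I+GK)$, the test replaces the curve $f(j\mathbb R)$ by a polygon with the same winding number. One choice of vertices is rule (9) of [1], which we read as the first-exit rule

$$\omega_0=0,\qquad \omega_{i+1}=\inf\{\omega>\omega_i:\ |\Delta_{[\omega_i,\omega]}\arg f|=\pi-\delta\},\tag{1}$$

with $0<\delta\le\pi/2$. The recursion stops at $\inf\emptyset=\infty$, and $\Omega_{\rm nyq}$ is the set of nodes, including $0$ and $\infty$. During optimization the curve is kept away from the origin by a barrier constraint, whose unsampled form is

$$\sup_{\omega}\overline\sigma(S(j\omega))\le r,\qquad S=(I+GK)^{-1}.\tag{2}$$

It is observed in [1] that very few nodes suffice in practice, even for infinite-dimensional $G$. Such sampling rules are used again in [2, 3], but we know of no a priori bound which explains the observation. Three questions arise:

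(a) Which property of the loop bounds $|\Omega_{\rm nyq}|$ under (2), and what is the worst case?

(b) Is there a bound which holds for a whole class of controllers?

(c) What is the answer for the grids of [1] which rest on length estimates, including the grid which verifies $H_\infty$-performance?

The answer to (a) involves the Hankel singular values $\sigma_k$ of $GK$ and the function

$$\psi(x)=2\arcsin\min\{1,x\}.$$

For real loops which are continuous on the extended axis and have summable $\sigma_k$ we prove

$$\operatorname{Var}_{[0,\infty]}\arg f\le\sum_k\psi(r\sigma_k).\tag{3}$$

For small $\delta$, each Hankel singular value above the modulus margin $1/r$ therefore costs at most about one node, and each smaller one a fraction of a node. Order, damping, bandwidth and number of channels do not enter. The resulting bound on $|\Omega_{\rm nyq}|$ exceeds the true worst case by at most five nodes (Theorem 5).

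Concerning (b), the same estimate holds with the Hankel singular values of $G$, with a bound on $KS$ in place of $r$, and with an additional $\pi$ for each state of a rational controller.

Question (c) requires control of the gain. Let $\nu(\gamma)$ count the crossings of the level $\gamma$ by the singular value curves of a real system over positive frequencies. Under the same continuity and summability hypotheses, we show

$$\int_0^\infty(\nu(\gamma)-m)_+\,d\gamma\le2\sum_{k>m}\sigma_k,\qquad m=0,1,2,\dots\tag{4}$$

This leads to grids of size $O(1+\sum_k\log(1+2r\sigma_k))$, provided arc lengths are overestimated by at most a fixed factor. Throughout we count nodes, and not the work needed to locate them.

Several classical results relate Hankel singular values to frequency plots. For stable strictly proper systems the peak gain is at most $2\sum\sigma_k$ [4, 5, 6]. The case $m=0$ of (4) gives this bound, with multiplicities counted, for the variation of the entire singular value plot. The area enclosed by a scalar Nyquist curve is expressed through $\sum\sigma_k^2$ in [7]. Its length is at most $2\pi\sum\sigma_k$, an estimate going back to Rosenblum, see [8, 9], while Spijker's lemma [10] bounds it through the degree. For a scalar stable loop of order $n$, counting poles and zeros and using the length estimate give $\pi\min\{n,r\sum\sigma_k\}$ in place of (3). To our knowledge (3) and (4) are new, even for scalar rational systems.

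Our proof applies the mean value property to arguments of positive real functions. We borrow this idea from estimates for the spectrum of reflectionless Jacobi matrices [11, 12]. The closest matrix result is Kutsenko's [13], which concerns Hermitian trigonometric polynomials of degree one and does not count repeated crossings. We detect crossings as imaginary eigenvalues, as in [14], and our all-pass factors are the phase matrices of stochastic balancing [15].

The paper is organized as follows. Section 1 collects preliminaries, and section 2 proves the theorem on all-pass systems. Gain and phase are treated in sections 3 and 4, and grids in section 5. Section 6 discusses heat flow and delay systems.

## Notation

We write $j=\sqrt{-1}$, $x_+=\max\{x,0\}$, and $|E|$ for Lebesgue measure, or for cardinality in the case of a grid. The singular values of a matrix or compact operator are $s_1\ge s_2\ge\cdots$, and $\overline\sigma=s_1$. The norm $\|F\|_\infty$ is the supremum of $\overline\sigma(F(j\omega))$, with no stability implied. Arguments along curves are continuous branches. On a frequency interval $I$, $\Delta_I$ is the increment and $\operatorname{Var}_I$ the total variation. A function is *real* if $F(-j\omega)=\overline{F(j\omega)}$. For Gramians and for coprime and spectral factorization see [16].

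## 1. Nuclear transfer functions

Let $\Pi_\pm$ be the orthogonal projections of $L^2(j\mathbb R)$ onto the Hardy spaces $H^2_\pm$ of the right and left half planes. A matrix function $F$ which is continuous on $j\mathbb R\cup\{\infty\}$ has two compact Hankel operators

$$\Gamma_+(F)=\Pi_+F|_{H^2_-},\qquad\Gamma_-(F)=\Pi_-F|_{H^2_+}.$$

We merge their singular values into one list $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$, so that $\sigma_k(F)=s_k([\Pi_+,F])$. We call $F$ *nuclear* if it is continuous in this sense and $\sum\sigma_k(F)<\infty$. We call it *stable* if $\Gamma_-(F)=0$. For rational $F$ the list consists of the usual Hankel singular values of the stable part and of the reflected antistable part. Adding a constant to $F$ does not change the list.

**Lemma 1.** *Let $F$ be nuclear. There are proper rational $F_n$ without poles on $j\mathbb R$ such that $\|F_n-F\|_\infty\to0$ and $\sum_k|\sigma_k(F_n)-\sigma_k(F)|\to0$. If $F$ is real, Hermitian on $j\mathbb R$, or stable, then so is $F_n$.*

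*Proof.* Pass to the unit circle by $\zeta=(s-1)/(s+1)$ and let $F_n$ be the Fejér means of $F$. They converge uniformly and inherit the three properties. Rotations $R_t$ of the circle commute with $\Pi_+$, so $[\Pi_+,F_n]$ is the average of $R_t[\Pi_+,F]R_t^{-1}$ against the Fejér kernel. This family is continuous in trace norm, hence $[\Pi_+,F_n]\to[\Pi_+,F]$ in trace norm. By Mirsky's inequality the singular values converge in $\ell^1$. $\square$

Total variation is lower semicontinuous under pointwise convergence. Moreover $\sum_kh(r_n\sigma_k(F_n))\to\sum_kh(r\sigma_k(F))$ if $r_n\to r$ and $h$ is continuous with $0\le h(x)\le Cx$. Lemma 1 therefore reduces our estimates to the rational case.

We also use Banach's indicatrix formula [17]. If $g$ is continuous and real-valued on an interval, and $\chi$ is nondecreasing and absolutely continuous, then

$$\operatorname{Var}(\chi\circ g)=\int\chi'(x)\,\#g^{-1}(x)\,dx.\tag{5}$$

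Banach's case is $\chi(x)=x$. The general case follows by applying it to $\chi\circ g$ and substituting $y=\chi(x)$.

## 2. Eigenphases of all-pass systems

Let $W\in\mathbb C^{n\times n}$ have leading principal minors $d_1,\dots,d_n$, and put $d_0=1$. If no $d_k$ vanishes, the *pivots* of $W$ are $p_k=d_k/d_{k-1}$. The next lemma rests on the interlacing of matrix phases, for which see also [18].

**Lemma 2.** *If $W+W^H\succ0$, the pivots exist and have positive real part. If $W+W^H\succeq0$ and the pivots exist, then $|\arg p_k|\le\pi/2$ and*

$$\sum_{k=1}^n|\arg p_k|\le\frac\pi2\operatorname{rank}(W-W^H).$$

*Proof.* Write $W=H_1+jH_2$ with $H_1,H_2$ Hermitian, and suppose first $H_1\succ0$. Let $\mu_{k,1}\le\dots\le\mu_{k,k}$ be the eigenvalues of the leading $k\times k$ section of the pencil $H_2-\mu H_1$. Put $\alpha_{k,l}=\arctan\mu_{k,l}$ and $a_k=\sum_l\alpha_{k,l}$, with $a_0=0$. The minor $d_k$ is a positive multiple of $\prod_l(1+j\mu_{k,l})$, so it is nonzero and has argument $a_k$ modulo $2\pi$.

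The min-max principle gives $\alpha_{k,l}\le\alpha_{k-1,l}\le\alpha_{k,l+1}$. Hence $\alpha_{k,1}\le a_k-a_{k-1}\le\alpha_{k,k}$, and so $\arg p_k=a_k-a_{k-1}\in(-\frac\pi2,\frac\pi2)$. Interlacing also shows that $a_k^\pm=\sum_l(\pm\alpha_{k,l})_+$ are both nondecreasing in $k$. Since $a_k=a_k^+-a_k^-$, we obtain

$$\sum_k|\arg p_k|\le a_n^++a_n^-\le\frac\pi2\operatorname{rank}H_2 .$$

For $H_1\succeq0$ apply this to $W+\varepsilon I$ and let $\varepsilon\to0$. $\square$

A square proper rational $U$ with complex coefficients is *all-pass* if it is unitary on $j\mathbb R$. It need not be stable. We put $\Theta_\pm(U)=\sum_k\arcsin s_k(\Gamma_\pm(U))$. For a matrix $A$ without imaginary eigenvalues, let $J(A)$ be its stable minus its antistable spectral projection, so that

$$J(A)=\frac1\pi\,{\rm p.v.}\!\int_{-\infty}^\infty(j\omega I-A)^{-1}d\omega .\tag{6}$$

**Lemma 3.** *An all-pass $U$ of McMillan degree $n$ has a minimal realization $(A,B,C,D)$ and an invertible Hermitian $X$ such that*

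$$A^HX+XA+C^HC=0,\qquad XB+C^HD=0,\qquad D^HD=I,\tag{7}$$

*and $XJ(A)=\operatorname{diag}(w_1,\dots,w_n)$ with $|\arg w_k|=\arccos\sigma_k(U)$. Moreover*

$$\Delta_{\mathbb R}\arg\det U=4\big(\Theta_-(U)-\Theta_+(U)\big).\tag{8}$$

*Proof.* Every minimal realization admits an invertible Hermitian $X$ with (7), see [5, Thm. 5.1]. It is the similarity between the minimal realizations of $U(s)^{-1}$ and $U(-\bar s)^H$. From (7) we get $AX^{-1}+X^{-1}A^H+BB^H=0$.

Choose coordinates with $A=\operatorname{diag}(A_s,A_u)$, where $A_s$ is stable of size $n_s$ and $A_u$ is antistable of size $n_u$. By the two Lyapunov equations, $X_{11}$ and $(X^{-1})_{11}$ are the Gramians of the stable part. Likewise $-X_{22}$ and $-(X^{-1})_{22}$ are those of the reflected antistable part. We may therefore normalize

$$X=\begin{bmatrix}I&Y\\Y^H&-I\end{bmatrix},\qquad X^2=\begin{bmatrix}I+YY^H&0\\0&I+Y^HY\end{bmatrix}.$$

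As $X^{-1}=XX^{-2}$, the squared Hankel singular values of the two parts are the eigenvalues of $(I+YY^H)^{-1}$ and $(I+Y^HY)^{-1}$.

Put $W_0=XJ(A)=X\operatorname{diag}(I,-I)$. Then $W_0-I$ is skew-Hermitian and $W_0W_0^H=X^2$. Thus $W_0$ is normal, and its eigenvalues satisfy $\operatorname{Re}w_k=1$ and $|w_k|=1/\sigma_k(U)$. A unitary change of coordinates makes it diagonal.

The matrices $YY^H$ and $Y^HY$ have the same nonzero eigenvalues, so $\Theta_+-\Theta_-=\frac\pi2(n_s-n_u)$. By (7), $A-BD^{-1}C$ is similar to $-A^H$. Hence $\det U=\det D\,\det(sI+A^H)/\det(sI-A)$, whose argument increases by $2\pi(n_u-n_s)$ along the axis. This proves (8). $\square$

We count how often the eigenvalues of $U$ pass through $e^{jt}$ by

$$N_U(t)=\sum_{\omega\in\mathbb R}\dim\ker\big(U(j\omega)-e^{jt}I\big).$$

**Theorem 1.** *Let $U$ be rational and all-pass. For every measurable $E\subset(-\pi,\pi]$,*

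$$\int_EN_U(t)\,dt\le\sum_k\min\{|E|,\,4\arcsin\sigma_k(U)\}.\tag{9}$$

*In particular, $\operatorname{Var}_{\mathbb R}\arg\det U\le4(\Theta_+(U)+\Theta_-(U))$.*

*Proof.* 1) Take the realization of Lemma 3 and close the loop by $u=zy$ with $z\in\mathbb C$. If $I-zD$ is invertible, which holds for $|z|<1$, this gives

$$C_z=(I-zD)^{-1}C,\qquad A_z=A+zBC_z .$$

The pair $(C_z,A_z)$ is observable because $(C,A)$ is. By (7), $2\operatorname{Re}x^HX(Ax+Bu)=\|u\|^2-\|Cx+Du\|^2$ for all $x,u$. Choosing $u=zC_zx$ yields

$$A_z^HX+XA_z=-(1-|z|^2)\,C_z^HC_z.\tag{10}$$

2) Let $|z|<1$. If $A_zv=j\omega v$, then (10) gives $C_zv=0$, so $v=0$. Hence $A_z$ has no imaginary eigenvalues, and $W(z)=XJ(A_z)$ is holomorphic on the unit disk $\mathbb D$. With $R=(j\omega I-A_z)^{-1}$ we have $XR+R^HX=-R^H(A_z^HX+XA_z)R$. Therefore (6), (10) and observability give

$$W(z)+W(z)^H=\frac{1-|z|^2}{\pi}\int_{-\infty}^\infty R^HC_z^HC_zR\,d\omega\succ0 .$$

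By Lemma 2 the pivots $p_k(z)$ of $W(z)$ are holomorphic with positive real part. Thus $\arg p_k$ is a bounded harmonic function, and $p_k(0)=w_k$.

3) We pass to the boundary. By [19, Ch. II, §1], all but countably many points of the unit circle are centers of a disk $\mathcal O$ on which the distinct eigenvalues $\lambda_l(z)$ of $A_z$ stay distinct and are holomorphic, together with their spectral projections $Q_l(z)$. On the connected set $\mathcal O\cap\mathbb D$ each $\operatorname{Re}\lambda_l$ has constant sign. Hence

$$W(z)=X\sum_l\epsilon_lQ_l(z)$$

there, with constants $\epsilon_l=\pm1$. This formula extends $W$ holomorphically to $\mathcal O$, and the zeros of its leading minors are isolated. After discarding another countable set of points $z_0=e^{-jt}$, the matrix $W(z_0)$ therefore has pivots $p_k(z_0)=\lim_{z\to z_0}p_k(z)$ and satisfies $W(z_0)+W(z_0)^H\succeq0$.

4) For such $z_0$ we claim

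$$N_U(t)\le\dim\ker\big(W(z_0)-W(z_0)^H\big).\tag{11}$$

Let $A_{z_0}v=j\omega v$ with $v\neq0$, say $j\omega=\lambda_l(z_0)$. Then $W(z_0)v=\epsilon_lXv$. Since $|z_0|=1$, (10) gives $v^HXA_{z_0}=j\omega\,v^HX$, so $v^HX$ is a left eigenvector for the same eigenvalue. Hence $v^HW(z_0)=\epsilon_lv^HX$, that is, $W(z_0)^Hv=\epsilon_lXv$. So $v$ lies in the kernel in (11).

Now let $U(j\omega)u=e^{jt}u$ and put $v=(j\omega I-A)^{-1}Bu$. Then $u=z_0(Cv+Du)$, so $u=z_0C_{z_0}v$ and $A_{z_0}v=Av+Bu=j\omega v$. The map $u\mapsto v$ is injective, and eigenvectors for different $\omega$ are independent. This proves (11).

5) Put $\eta_k(t)=1-\frac2\pi|\arg p_k(e^{-jt})|\in[0,1]$. By (11) and Lemma 2, $N_U\le\sum_k\eta_k$ almost everywhere. The mean value property and dominated convergence give

$$\int_{-\pi}^{\pi}\eta_k\,dt\le2\pi-\frac2\pi\Big|\int_{-\pi}^\pi\arg p_k(e^{-jt})\,dt\Big|=2\pi-4|\arg w_k|=4\arcsin\sigma_k(U).$$

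Since also $\int_E\eta_k\le|E|$, we obtain (9).

6) The eigenvalues of $U(j\omega)$ can be written $e^{j\varphi_l(\omega)}$ with continuous real $\varphi_l$, see [19, Thm. II.5.2]. By (5),

$$\operatorname{Var}_{\mathbb R}\arg\det U\le\sum_l\operatorname{Var}_{\mathbb R}\varphi_l=\int_{-\pi}^\pi N_U\,dt,$$

and the last claim follows from (9). $\square$

## 3. Variation of the gain

For $\Phi$ Hermitian on $j\mathbb R$ we put $N_\Phi(x)=\sum_{\omega\in\mathbb R}\dim\ker(\Phi(j\omega)-xI)$.

**Theorem 2.** *Let $\Phi$ be nuclear and Hermitian on $j\mathbb R$. For every measurable $E\subset\mathbb R$,*

$$\int_EN_\Phi(x)\,dx\le\sum_k\min\{|E|,\,4\sigma_k(\Phi)\}.$$

*Proof.* Let $\Phi$ be rational and $\tau>0$. Then $U_\tau=2(I-j\tau\Phi)^{-1}-I$ is all-pass, and $N_{U_\tau}(2\arctan\tau x)=N_\Phi(x)$. From

$$[\Pi_+,U_\tau]=2j\tau(I-j\tau\Phi)^{-1}[\Pi_+,\Phi](I-j\tau\Phi)^{-1}$$

we get $\sigma_k(U_\tau)\le2\tau\sigma_k(\Phi)$. For small $\tau$, Theorem 1 therefore gives

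$$\int_EN_\Phi(x)\frac{2\tau\,dx}{1+\tau^2x^2}\le\sum_k\min\{2\tau|E|,\,4\arcsin(2\tau\sigma_k(\Phi))\}.$$

The sum has finitely many nonzero terms. Divide by $2\tau$ and let $\tau\to0$.

In general, let $\lambda_l(\omega)$ be the ordered eigenvalues of $\Phi(j\omega)$ and $\chi$ a primitive of the indicator of $E$. By (5), $\int_EN_\Phi=\sum_l\operatorname{Var}_{\mathbb R}(\chi\circ\lambda_l)$. This is lower semicontinuous in $\Phi$, so Lemma 1 applies. $\square$

For a possibly rectangular $T$ and $\gamma>0$, let $\nu_T(\gamma)$ be the number of pairs $(\omega,l)$ with $\omega>0$ and $s_l(T(j\omega))=\gamma$.

**Theorem 3.** *Let $T$ be real and nuclear. For every measurable $E\subset(0,\infty)$,*

$$\int_E\nu_T(\gamma)\,d\gamma\le\sum_k\min\{|E|,\,2\sigma_k(T)\}.\tag{12}$$

*Consequently $\nu_T$ satisfies* (4) *with $\sigma_k=\sigma_k(T)$, and*

$$\sum_l\operatorname{Var}_{[0,\infty]}s_l(T(j\omega))\le2\sum_k\sigma_k(T).\tag{13}$$

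*Proof.* The function $\Phi=\begin{bmatrix}0&T\\T^H&0\end{bmatrix}$ has the Hankel singular values of $T$, each taken twice. As $T$ is real, $N_\Phi(\pm\gamma)=2\nu_T(\gamma)$ for almost all $\gamma>0$. Theorem 2 on $E\cup(-E)$ gives $4\int_E\nu_T\le2\sum_k\min\{2|E|,4\sigma_k(T)\}$, which is (12).

For the bounded set $E=\{\nu_T>m\}$ we get $\int(\nu_T-m)_+=\int_E\nu_T-m|E|\le2\sum_{k>m}\sigma_k(T)$. By (5), the case $m=0$ is (13). $\square$

**Corollary 1.** *Let $F$ and $T$ be real and nuclear, with $F$ square and $\|F^{-1}\|_\infty\le r$. Put $\phi(\omega)=\overline\sigma(T(j\omega))$ and let $\varepsilon>0$. Then*

$$\operatorname{Var}_{[0,\infty]}\log|\det F|\le\sum_k\log(1+2r\sigma_k(F)),\tag{14}$$

$$\operatorname{Var}_{[0,\infty]}\log(\|T\|_\infty+\varepsilon-\phi)\le\sum_k\log(1+2\sigma_k(T)/\varepsilon).\tag{15}$$

*Proof.* Suppose a weight $w\ge0$ satisfies $|\{w>y\}|\le(y^{-1}-\varepsilon)_+$ for all $y>0$. Integrating (12) for $E=\{w>y\}$ over $y$ gives

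$$\int w\,\nu_T\,d\gamma\le\sum_k\int_0^\infty\min\{(y^{-1}-\varepsilon)_+,2\sigma_k(T)\}\,dy=\sum_k\log(1+2\sigma_k(T)/\varepsilon).$$

For (15) use (5) and $w(\gamma)=(\|T\|_\infty+\varepsilon-\gamma)^{-1}$ on $(0,\|T\|_\infty]$. For (14) write $\log|\det F|=\sum_l\log s_l(F)$, and take $T=F$, $\varepsilon=1/r$ and $w(\gamma)=1/\gamma$ on $[1/r,\infty)$. $\square$

**Example 1.** Given $r>0$ and $\beta_1\ge\dots\ge\beta_n>0$, put $b_k=\sqrt{1+2r\beta_k}$ and

$$F(s)=\frac1r\operatorname{diag}\Big(\frac{s+b_k}{s+1/b_k}\Big)_{k=1}^n .$$

Both $F$ and $F^{-1}$ are stable, and $\|F^{-1}\|_\infty=r$. Since $c/(s-p)$ has the Hankel singular value $|c|/(2|\operatorname{Re}p|)$, we find $\sigma_k(F)=\beta_k$. The modulus of the $k$th entry decreases from $r^{-1}+2\beta_k$ to $r^{-1}$. Hence (13), (14), and (4) for all $m$ at once, hold with equality. ∎

**Remark 1.** For scalar stable nuclear $T$, Theorem 2 gives $\operatorname{Var}_{\mathbb R}\operatorname{Re}(e^{j\alpha}T)\le4\sum\sigma_k(T)$ in every direction $\alpha$. Averaging over $\alpha$ recovers the length bound $2\pi\sum\sigma_k(T)$.

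## 4. Variation of the phase

From now on $F=I+GK$ is real and invertible on $j\mathbb R\cup\{\infty\}$. We put $S=F^{-1}$, $f=\det F$, and

$$V(f)=\operatorname{Var}_{[0,\infty]}\arg f(j\omega).$$

Closed-loop stability is not assumed, since the Nyquist test is also applied to destabilizing trial controllers.

**Theorem 4.** (i) *If $F$ is nuclear and $\|S\|_\infty\le r$, then*

$$V(f)\le\sum_k\psi(r\sigma_k(GK)).$$

(ii) *If in addition $F$ and $S$ are stable, then $V(f)\le2\sum_k\arctan(r\sigma_k(GK))$.*

(iii) *Let $G$ be real and nuclear, and let $K$ be proper and real-rational of degree $n_K$, without poles on $j\mathbb R$. If $\|KS\|_\infty\le\rho$, then*

$$V(f)\le\pi n_K+\sum_k\psi(\rho\,\sigma_k(G)).$$

*Proof.* 1) By Lemma 1, applied to $F$ in (i) and (ii) and to $G$ in (iii), we may assume all data are rational. Here we use that $S$, $KS$ and $\arg f$ depend continuously on the data in the uniform norm, and that the stable functions with stable inverse form an open subset of the stable functions.

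2) Take real spectral factorizations $F^HF=M_+^HM_+=M_-^HM_-$ on $j\mathbb R$, where $M_+^{\pm1}$ are proper and stable, and $M_-^{\pm1}$ are proper and antistable. Then $U_\pm=FM_\pm^{-1}$ are all-pass.

The functions $\det M_+(s)$ and $\det M_-(-s)$ are stable with stable inverse and have equal modulus on the axis. Their quotient is therefore constant, so $\det M_+\det M_-$ has constant argument on the axis. This gives

$$2\arg f=\arg\det U_++\arg\det U_-+{\rm const}.$$

Since $\det M_\pm$ have winding number zero, the arguments of $\det U_+$ and $\det U_-$ have the same increment $\Delta$ over $\mathbb R$. By Theorem 1 and (8),

$$\operatorname{Var}_{\mathbb R}\arg\det U_+\le8\Theta_-(U_+)-\Delta,\qquad \operatorname{Var}_{\mathbb R}\arg\det U_-\le8\Theta_+(U_-)+\Delta .$$

As $f$ is real, $\operatorname{Var}_{\mathbb R}\arg f=2V(f)$. Adding the two estimates gives

$$V(f)\le2\Theta_+(U_-)+2\Theta_-(U_+).\tag{16}$$

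3) For $v\in H^2_-$ put $x=M_-^{-1}v\in H^2_-$ and $y=U_-v=Fx$. Then $\|y\|=\|v\|$, $x=Sy$, and

$$\Gamma_+(U_-)v=\Pi_+y=\Gamma_+(F)x .$$

Since $\|x\|\le r\|v\|$, we obtain $s_k(\Gamma_+(U_-))\le\min\{1,r\,s_k(\Gamma_+(F))\}$. Exchanging the half planes gives the same relation between $\Gamma_-(U_+)$ and $\Gamma_-(F)$. Now (16) proves (i).

4) In case (ii) we may take $M_+=F$, so that $\Theta_-(U_+)=0$. Stability of $S$ gives $x=\Pi_-Sy=\Pi_-S\Pi_-y$, hence $\|x\|\le r\|\Pi_-y\|$. For $v$ in a subspace of codimension at most $k-1$ we therefore have

$$\|\Pi_+y\|\le\sigma_k(F)\|x\|\le r\sigma_k(F)\|\Pi_-y\|.$$

As $\|\Pi_+y\|^2+\|\Pi_-y\|^2=\|v\|^2$, the min-max principle yields $\arcsin s_k(\Gamma_+(U_-))\le\arctan(r\sigma_k(F))$. This proves (ii).

5) In case (iii) let $n_\pm=\operatorname{rank}\Gamma_\pm(K)$, so that $n_++n_-=n_K$. For $v$ in a subspace of codimension $n_+$ we have $Kx\in H^2_-$. There

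$$\Gamma_+(U_-)v=\Gamma_+(G)Kx,\qquad\|Kx\|=\|KSy\|\le\rho\|v\|.$$

Hence $s_{k+n_+}(\Gamma_+(U_-))\le\min\{1,\rho\,s_k(\Gamma_+(G))\}$. The first $n_+$ singular values contribute at most $\pi$ each to (16). The same argument applies to $\Gamma_-(U_+)$, and (iii) follows. $\square$

**Example 2.** For $0\le\theta<\pi/2$ consider the scalar all-pass function

$$u_\theta(s)=\frac{s^2-2s\tan\theta-1}{s^2+2s\tan\theta-1}.$$

At $p=-\tan\theta\pm\sec\theta$ its residues have modulus $2|p|\sin\theta$. So its Hankel singular values are $\sin\theta,\sin\theta$. Its phase $2\arctan\frac{2\omega\tan\theta}{1+\omega^2}$ rises from $0$ to $2\theta$ on $[0,1]$ and falls back to $0$ on $[1,\infty]$. Consequently

$$F=r^{-1}\operatorname{diag}(u_{\theta_1},\dots,u_{\theta_n})\tag{17}$$

has $\|S\|_\infty=r$ and $V(f)=4\sum\theta_k$, which is equality in (i).

The case $n=1$ shows that $\psi(x)$ cannot be lowered at any $x\in(0,1)$. For $x\ge1$ the same follows from $F=(1-s)/(1+s)$ and $r=x$. ∎

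**Remark 2.** The loops (17) are unstable. Among stable loops with stable sensitivity, Example 1 has $V(f)=2\sum\arcsin\frac{r\beta_k}{1+r\beta_k}$, because the phase lags of all entries peak at $\omega=1$. Since

$$\tfrac12\arctan x=\arctan\frac{x}{1+\sqrt{1+x^2}}\le\arcsin\frac x{1+x},$$

estimate (ii) is within a factor two of the worst case for every finite list of Hankel singular values.

## 5. Size of the grids

We first answer questions (a) and (b).

**Theorem 5.** *Let $r>0$, $0<\delta\le\pi/2$ and $\beta_1\ge\beta_2\ge\dots\ge0$, and put*

$$B=\frac1{\pi-\delta}\sum_k\psi(r\beta_k)\in[0,\infty].$$

*Let $N^*$ be the supremum of $|\Omega_{\rm nyq}|$ under rule* (1) *over all real nuclear loops $GK$, of any size and stable or not, which satisfy* (2) *and $\sigma_k(GK)\le\beta_k$ for all $k$. Then*

$$B-3\le N^*\le B+2 .$$

*In particular, $N^*$ is finite if and only if $\sum\beta_k<\infty$. Under the hypotheses of Theorem 4* (iii),

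$$|\Omega_{\rm nyq}|\le2+\frac{\pi n_K+\sum_k\psi(\rho\,\sigma_k(G))}{\pi-\delta}.\tag{18}$$

*Proof.* 1) On every cell except the last, $\arg f$ varies by at least $\pi-\delta$. Hence $|\Omega_{\rm nyq}|\le2+V(f)/(\pi-\delta)$, and Theorem 4 gives both upper bounds.

2) For the lower bound take $K=I$ and $G=F-I$ with $F$ as in (17), where $\theta_1\ge\dots\ge\theta_n$ and $\sin\theta_k\le r\beta_{2k}$. This loop is admissible. Its phase rises monotonically from $0$ to $V(f)/2$ and then falls monotonically to $0$.

Put $q=\lfloor V(f)/(2\pi-2\delta)\rfloor$. Besides $\omega_0$, rule (1) places $q$ nodes on the way up and at least $q$ on the way down, counting $\infty$. So

$$|\Omega_{\rm nyq}|\ge2q+1>\frac{V(f)}{\pi-\delta}-1 .$$

The supremum of $V(f)$ over $n$ and the $\theta_k$ is

$$2\sum_k\psi(r\beta_{2k})\ge\sum_{k\ge2}\psi(r\beta_k)\ge(\pi-\delta)B-\pi .$$

Since $\pi/(\pi-\delta)\le2$, we obtain $N^*\ge B-3$. $\square$

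We turn to question (c). Let $g:[0,\infty]\to\mathbb C\setminus\{0\}$ be continuous and $\kappa\ge1$. We call a grid $0=\omega_0<\dots<\omega_q=\infty$ *$\kappa$-fine* for $g$ if, for every $i$,

$$\kappa\operatorname{Var}_{[\omega_i,\omega_{i+1}]}g<|g(\omega_i)|+|g(\omega_{i+1})|.\tag{19}$$

For $g(\omega)=f(j\omega)$ this certifies the winding number, by the proof of [1, Lemma 2]. For $g=\gamma^*+\vartheta-\overline\sigma(T(j\omega))$, positivity at the nodes together with (19) certifies $\|T\|_\infty<\gamma^*+\vartheta$, as in [1, Lemma 3].

In [1] the left side of (19) is replaced by a derivative bound times the cell width. The factor $\kappa$ allows for a fixed overestimate of this kind. We make no claim for derivative bounds which overestimate the length without limit.

**Theorem 6.** (i) *Let $F$ be real and nuclear with $\|S\|_\infty\le r$, and put $\Lambda=\sum_k\log(1+2r\sigma_k(GK))$. Then $f$ has a $\kappa$-fine grid with at most*

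$$2+\frac{2\Lambda}{\log(1+1/\kappa)}$$

*nodes. For $\kappa>1$ and the loops of Example 1, every $\kappa$-fine grid has more than $\Lambda/\log\frac{\kappa+1}{\kappa-1}$ nodes.*

(ii) *Let $T$ be real and nuclear, and suppose $\varepsilon=\gamma^*+\vartheta-\|T\|_\infty>0$. Then $\gamma^*+\vartheta-\overline\sigma(T(j\omega))$ has a $\kappa$-fine grid with at most*

$$2+\frac{\sum_k\log(1+2\sigma_k(T)/\varepsilon)}{2\log(1+1/\kappa)}$$

*nodes.*

*Proof.* 1) Suppose $L=\operatorname{Var}_{[0,\infty]}\log g<\infty$, and put $c=2\log(1+1/\kappa)$. Divide $[0,\infty]$ into $\lfloor L/c\rfloor+1$ cells on each of which $\log g$ has the same length $\ell<c$. Parametrize a cell by the arc length $x$ of $\log g$.

On the first half of the cell $|dg/dx|\le|g(\omega_i)|e^x$. So $g$ has length at most $|g(\omega_i)|(e^{\ell/2}-1)<|g(\omega_i)|/\kappa$ there. The second half is estimated from $\omega_{i+1}$ in the same way. Thus the grid is $\kappa$-fine, and it has at most $2+L/c$ nodes.

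2) Part (ii) now follows from (15). For (i) note that $\psi(x)\le\pi\min\{1,x\}\le3\log(1+2x)$. Hence (14) and Theorem 4 give $L\le4\Lambda$.

3) Condition (19) implies $|g(\omega_i)|/|g(\omega_{i+1})|<\frac{\kappa+1}{\kappa-1}$. In Example 1 we have $|f(0)/f(\infty)|=e^\Lambda$, which gives the lower bound. $\square$

## 6. Heat flow and delay systems

Integrators in system or controller put poles on the axis. The phase estimate extends to this case.

**Corollary 2.** *Let $G=G_0+G_1$ with $G_1$ real and nuclear. Let $G_0=D_G^{-1}N_G$ and $K=N_KD_K^{-1}$ be stable coprime factorizations of proper real-rational matrices of degrees $n_0$ and $n_K$. Suppose $Z=D_GD_K+(N_G+D_GG_1)N_K$ is invertible on $j\mathbb R\cup\{\infty\}$, and $\|KS\|_\infty\le\rho$. Then*

$$V(f)\le\pi(n_0+n_K)+\sum_k\psi(\rho\,\sigma_k(G_1)),$$

*where $V(f)$ is summed over the intervals into which the imaginary poles of $G_0$ and $K$ divide $(0,\infty)$.*

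*Proof.* Replace $s$ by $s+\varepsilon$ in the four rational factors. For small $\varepsilon>0$ the resulting $G_\varepsilon,K_\varepsilon$ have no poles on the axis, and $\sigma_{k+n_0}(G_\varepsilon)\le\sigma_k(G_1)$. The factors converge uniformly on the axis as $\varepsilon\to0$. Since $KS=N_KZ^{-1}D_G$, the same holds for $K_\varepsilon S_\varepsilon$. Moreover $f_\varepsilon\to f$ locally uniformly between the poles. Apply Theorem 4 (iii) and lower semicontinuity. $\square$

**Example 3.** The heat equation with Neumann boundary control in [1, Example 2] has $G_0=1/s$ and $G_1=\sum_{l\ge1}c_l/(s+l^2\pi^2)$ with $|c_l|\le2$. Each term has a Hankel operator of rank at most one and norm at most $(l\pi)^{-2}$. Hence $\sum_{k>3}\sigma_k(G_1)\le\sum_{l>3}(l\pi)^{-2}<0.029$, and

$$V(f)\le\pi(n_K+4+0.029\rho).$$

For every stabilizing first-order controller with $\|KS\|_\infty\le100$, the phase therefore varies by less than $8\pi$ on $(0,\infty)$, wherever the sensor is placed. ∎

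**Example 4.** The process $G=e^{-5.5s}/((1+5s)(1+10s))$ of [1, Example 4] has $\sigma_k(G)=O(k^{-2})$ by [20]. For rational controllers without imaginary poles, (18) gives $|\Omega_{\rm nyq}|=O(1+n_K+\sqrt\rho)$. ∎

**Remark 3.** Dead-time processes of relative degree one are not nuclear [20], and $V(f)$ may be infinite. Rule (1) can still be estimated. Let $K$ and $\rho$ be as in Theorem 4 (iii), and write $G=G_1+G_2$ with $G_1$ real and nuclear and $\rho\sum_ls_l(G_2(j\omega))\le\frac12$ for all $\omega$. Fejér means provide such a splitting whenever $G$ is real and continuous on the extended axis.

Then $I+G_1K=(I-G_2KS)F$, so $\|K(I+G_1K)^{-1}\|_\infty\le2\rho$. The moduli of the eigenvalues of $G_2KS$ sum to at most $\frac12$, so $|\arg\det(I-G_2KS)|\le\pi/6$. Every full step of (1) therefore moves $\arg\det(I+G_1K)$ by at least $2\pi/3-\delta$. Hence (18) holds with $G_1$, $2\rho$ and $2\pi/3-\delta$ in place of $G$, $\rho$ and $\pi-\delta$.

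## 7. Conclusion

We have shown that for real nuclear systems the Hankel singular values bound the total variation of the singular value plot and, together with the modulus margin, that of the phase of the return difference. The estimates (3) and (4) are sharp and do not depend on the number of channels.

They account for the small grids observed in [1]. Under the phase rule, the worst-case number of nodes is $\frac1{\pi-\delta}\sum_k\psi(r\sigma_k)$ up to an additive constant. Under the length rule with a fixed safety factor greater than one, it is of order $1+\sum_k\log(1+2r\sigma_k)$.
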